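# A Short Proof of the Retraction Theorem for Right Bregman Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a real-valued, cofinite Legendre function on a reflexive Banach space, with $f$ and $f^*$ totally convex. Martín-Márquez, Reich and Sabach proved that the fixed point set (assumed nonempty) of a right quasi-Bregman nonexpansive self-map of the space is a sunny right quasi-Bregman nonexpansive retract. We give a short proof without conjugation: each value of the retraction is the unique minimizer of a strictly convex function which the operator cannot increase. The proof works for any admissible $f$ which is either Legendre or totally convex, and for self-maps of any closed and convex subset of $\operatorname{int}\operatorname{dom} f$. For real-valued, cofinite Legendre functions, the same minimization also yields their characterization of the sunny retracts of the whole space.

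**2010 Mathematics Subject Classification:** 47H09, 47H10, 52A41, 54C15.

**Key words and phrases.** Bregman distance, fixed point set, Legendre function, reflexive Banach space, right Bregman projection, sunny retraction, totally convex function.

## 1 Introduction

In a Hilbert space, the fixed point set of a quasi-nonexpansive self-map is closed and convex, so the nearest point projection retracts the space onto it. In Banach spaces, the role of this projection is often taken by sunny retractions [3, 12]. A version of this theory for the Bregman distance of the squared norm was developed by Ibaraki and Takahashi [7, 8] and by Kohsaka and Takahashi [9].

Martín-Márquez, Reich and Sabach [11] treated the Bregman distance $D_f$ of a real-valued, cofinite Legendre function $f$ on a reflexive space $X$, with both $f$ and $f^*$ totally convex. Their main result [11, Corollary 4.7] states that if $T:X\to X$ is right quasi-Bregman nonexpansive (R-QBNE), then there is exactly one sunny R-QBNE retraction of $X$ onto $\operatorname{Fix}(T)$, namely, the right Bregman projection. It comes with a characterization [11, Theorem 4.5]: a nonempty set $K$ is a sunny R-QBNE retract of $X$ precisely when $\nabla f(K)$ is closed and convex.

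All the proofs known to us construct the retraction in the dual space. They show that $\nabla f(\operatorname{Fix}(T))$ is closed and convex, invoke the existence and the variational characterization of the left Bregman projection onto this set with respect to $f^*$, and carry that projection back by $\nabla f^*$. The recent treatment of common fixed points in [14, Lemma 2.4] also follows this route. We refer to [10] for a survey and extensions of the theory of right projections.

We replace these three steps by one minimization in $X$. Given $x$, we minimize

$$z\longmapsto \sup_{p\in \operatorname{Fix}(T)}\big[D_f(z,p)-D_f(x,p)\big].$$

By the very definition of an R-QBNE operator, applying $T$ to $z$ does not increase this function. Its unique minimizer is therefore a fixed point. Differentiating along the segment from the minimizer to $x$ gives the inequality which characterizes sunny retractions. Nothing needs to be known about the shape of $\operatorname{Fix}(T)$ or of its gradient image. As a result, cofiniteness and the total convexity of $f^*$ are not needed, and the proof covers self-maps of closed and convex subsets of $\operatorname{int}\operatorname{dom} f$, for which the gradient image need not be convex.

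The ingredients have precedents. Producing a fixed point as a unique minimizer is the idea behind Edelstein's asymptotic centers [5]. Minimax descriptions of entropic and Bregman projections appear in [6, 13]. On the whole space, our minimization problem is an instance of the Moreau decomposition of Combettes and Reyes [4] (see Remark 3.6). What we have not found in the literature is the application of $T$ to this problem, which removes the need for the dual construction.

Section 2 fixes the terminology and the assumptions on $f$. Section 3 contains the proof of the retraction theorem (Theorem 3.3). In Section 4 we obtain the characterization of retracts (Theorem 4.1), and Section 5 gives an example. No result of [11] is used in the proofs.

## 2 Preliminaries

Throughout, $X$ is a real reflexive Banach space with dual $X^*$. We use the following standard consequence of weak compactness. A proper, lower semicontinuous and convex function on a closed and convex subset of $X$ attains its minimum if one of its sublevel sets is nonempty and bounded.

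### 2.1 Admissible functions

The function $f:X\to(-\infty,+\infty]$ is always *admissible*: it is proper, lower semicontinuous, convex, and Gâteaux differentiable on $U:=\operatorname{int}\operatorname{dom} f\neq\emptyset$. In particular, it is continuous on $U$. Its *Bregman distance* is

$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge 0,\qquad y\in\operatorname{dom} f,\ x\in U.$$

Expanding this definition gives, for $x,z,p\in U$,

$$D_f(z,p)-D_f(x,p)=f(z)-f(x)+\langle\nabla f(p),x-z\rangle \tag{1}$$

and the three point identity

$$D_f(x,p)=D_f(x,z)+D_f(z,p)+\langle\nabla f(z)-\nabla f(p),x-z\rangle. \tag{2}$$

Our construction needs only two further properties of $f$.

**(A)** The function $f$ is strictly convex on $U$. Equivalently, $D_f(y,x)>0$ for distinct $x,y\in U$.

**(B)** For each $p\in U$, the sublevel sets of $D_f(\cdot,p)$ are bounded.

Each of two usual hypotheses implies both properties. The function $f$ is *totally convex* if

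$$v_f(p,t):=\inf\{D_f(y,p): y\in\operatorname{dom} f,\ \|y-p\|=t\}>0$$

for all $p\in U$ and $t>0$. It is *Legendre* if, for both $f$ and its Fenchel conjugate $f^*$, the domain has nonempty interior and the subdifferential is single-valued on its domain. A Legendre function is strictly convex on $U$, and $\nabla f$ is a bijection of $U$ onto $\operatorname{int}\operatorname{dom} f^*$ with inverse $\nabla f^*$ [1, Section 5]. Finally, $f$ is *cofinite* if $\operatorname{dom} f^*=X^*$.

**Lemma 2.1** (Sufficient conditions)**.** *If $f$ is totally convex or Legendre, then it satisfies* (A) *and* (B).

*Proof.* Let $f$ be totally convex. Then (A) is immediate. If $z\in\operatorname{dom} f$ and $r:=\|z-p\|\ge1$, then the convexity of $D_f(\cdot,p)$ gives

$$D_f(z,p)\ge r\,D_f\big(p+(z-p)/r,\,p\big)\ge r\,v_f(p,1),$$

which proves (B).

If $f$ is Legendre, then (A) was recalled above. By the Moreau–Rockafellar theorem (see [4, Lemma 2.1]), $f-\xi$ has bounded sublevel sets whenever $\xi\in\operatorname{int}\operatorname{dom} f^*$. Taking $\xi=\nabla f(p)$ gives (B). $\square$

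### 2.2 Right Bregman nonexpansive operators

Let $\emptyset\ne K\subset C\subset U$. An operator $T:C\to C$ is *right quasi-Bregman nonexpansive* (R-QBNE) if its fixed point set $\operatorname{Fix}(T)$ is nonempty and

$$D_f(Tx,p)\le D_f(x,p)\qquad\forall x\in C,\ p\in\operatorname{Fix}(T). \tag{3}$$

An operator $R:C\to K$ is a *retraction* of $C$ onto $K$ if it fixes every point of $K$, in which case $\operatorname{Fix}(R)=K$. It is *sunny* if $Ry=Rx$ whenever $x\in C$, $t\ge0$ and $y=Rx+t(x-Rx)\in C$. We call $K$ a (*sunny*) *R-QBNE retract* of $C$ if there is a (sunny) R-QBNE retraction of $C$ onto $K$.

When $D_f(x,\cdot)$ has exactly one minimizer over $K$, this minimizer is the *right Bregman projection* of $x$ onto $K$, denoted by $\overrightarrow{\operatorname{proj}}^f_K(x)$.

## 3 Retractions onto fixed point sets

We begin with the known criterion for sunny retractions [11, Proposition 4.1 and Corollary 4.2], whose prototypes are in [3, 7, 12]. We include its short proof.

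**Proposition 3.1** (Criterion for sunny retractions)**.** *Assume* (A)*. Let $C\subset U$ be convex and let $\emptyset\neq K\subset C$. An operator $R:C\to K$ is a sunny R-QBNE retraction if and only if*

$$\langle\nabla f(Rx)-\nabla f(p),x-Rx\rangle\ge0\qquad\forall x\in C,\ p\in K. \tag{4}$$

*In this case $R=\overrightarrow{\operatorname{proj}}^f_K$ on $C$. In particular, there is at most one such retraction.*

*Proof.* Given $x\in C$, write $z:=Rx$ and $z_t:=z+t(x-z)$ for $t\geq 0$.

Assume (4). If $z_t\in C$, then (2) and $z_t-z=t(x-z)$ give

$$D_f(z_t,p)\ge D_f(z_t,z)+D_f(z,p)\qquad\forall p\in K. \tag{5}$$

By (A), it follows that $z=\overrightarrow{\operatorname{proj}}^f_K(z_t)$. The case $t=1$ shows that $R=\overrightarrow{\operatorname{proj}}^f_K$ on $C$, so $R$ is a retraction, and (5) shows that $R$ is R-QBNE. For general $t$ we now get $Rz_t=z$, so $R$ is sunny.

Conversely, let $R$ be a sunny R-QBNE retraction and let $p\in K$. For $t\in[0,1]$ we have $D_f(z,p)=D_f(Rz_t,p)\le D_f(z_t,p)$. Hence the right derivative of $t\mapsto D_f(z_t,p)$ at $0$ is nonnegative, which is (4). $\square$

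The next proposition supplies a point which satisfies the inequality in (4). The set $K$ is arbitrary, so this point need not lie in $K$.

**Proposition 3.2** (A minimax point)**.** *Assume* (A) *and* (B)*. Let $C\subset U$ be closed and convex, let $\emptyset\ne K\subset C$, and let $x\in C$. Then the function*

$$\Phi(y):=\sup_{p\in K}\big[D_f(y,p)-D_f(x,p)\big],\qquad y\in C,$$

*has a unique minimizer $z\in C$, and $\langle\nabla f(z)-\nabla f(p),x-z\rangle\ge0$ for all $p\in K$.*

*Proof.* By (1),

$$\Phi(y)=f(y)-f(x)+\sigma(x-y),\qquad\text{where}\quad\sigma(v):=\sup_{p\in K}\langle\nabla f(p),v\rangle. \tag{6}$$

The function $\sigma:X\to(-\infty,+\infty]$ is sublinear and lower semicontinuous. Thus $\Phi$ is lower semicontinuous and convex, and by (A) it is strictly convex where it is finite. The sublevel set $\{\Phi\le0\}$ contains $x$ and is bounded by (B). Hence $\Phi$ has a unique minimizer $z$, and $\sigma(x-z)$ is finite.

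For $t\in(0,1)$, put $z_t:=z+t(x-z)\in C$. Since $x-z_t=(1-t)(x-z)$, we have

$$0\le\Phi(z_t)-\Phi(z)=f(z_t)-f(z)-t\,\sigma(x-z).$$

Dividing by $t$ and letting $t\to0^+$, we obtain $\langle\nabla f(z),x-z\rangle\ge\sigma(x-z)$, which is the asserted inequality. $\square$

**Theorem 3.3** ($\operatorname{Fix}(T)$ is a sunny R-QBNE retract)**.** *Assume* (A) *and* (B)*. Let $C\subset U$ be closed and convex, and let $T:C\to C$ be R-QBNE. Then there is a unique sunny R-QBNE retraction of $C$ onto $\operatorname{Fix}(T)$, and it is the right Bregman projection.*

*Proof.* Take $K=\operatorname{Fix}(T)$. For $x\in C$, let $Rx:=z$ be the minimizer in Proposition 3.2. By (3), $\Phi(Tz)\le\Phi(z)$, so $Tz=z$ by uniqueness. Thus $R$ maps $C$ into $K$ and satisfies (4), and Proposition 3.1 applies. $\square$

Taking $C=X$ and using Lemma 2.1, we obtain [11, Corollary 4.7] under weaker hypotheses.

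**Corollary 3.4.** *Let the admissible function $f:X\to\mathbb R$ be totally convex or Legendre, and let $T:X\to X$ be R-QBNE. Then the right Bregman projection onto $\operatorname{Fix}(T)$ is well defined on $X$, and it is the only sunny R-QBNE retraction of $X$ onto $\operatorname{Fix}(T)$.*

**Remark 3.5** (Common fixed points)**.** The proof of Theorem 3.3 applies unchanged to any family of R-QBNE self-maps of $C$ whose common fixed point set $K$ is nonempty. No member of the family increases $\Phi$, so each of them fixes $z$. $\diamondsuit$

**Remark 3.6** (Relation to Moreau's decomposition)**.** Let $f:X\to\mathbb R$ be Legendre and let $C=X$. By (6), $x-z$ is the anisotropic proximal point of $\sigma$ at $x$ in the sense of [4]. Then [4, Theorem 3.1(ii)] identifies $\nabla f(z)$ with the left Bregman projection, with respect to $f^*$, of $\nabla f(x)$ onto the closed convex hull of $\nabla f(K)$. This connects our construction with that of [11], but it is not needed in the proofs. $\diamondsuit$

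## 4 Retracts of the whole space

The same minimizer gives [11, Theorem 4.5 and Corollary 4.6], with no total convexity assumption. In the implication (ii) $\Rightarrow$ (iii) we use the familiar device of describing fixed points by half-spaces (*cf.* [2] for left Bregman operators).

**Theorem 4.1** (Characterization of R-QBNE retracts)**.** *Let $f:X\to\mathbb R$ be Legendre and cofinite. For a nonempty set $K\subset X$, the following are equivalent.*

(i) *$K$ is a sunny R-QBNE retract of $X$.*

(ii) *$K$ is an R-QBNE retract of $X$.*

(iii) *$\nabla f(K)$ is closed and convex.*

*When these conditions hold, $K$ is closed and $\overrightarrow{\operatorname{proj}}^f_K$ is the only sunny R-QBNE retraction of $X$ onto $K$.*

*Proof.* Here (A) and (B) hold, and $\nabla f:X\to X^*$ is a bijection. The implication (i) $\Rightarrow$ (ii) is trivial.

(ii) $\Rightarrow$ (iii). Let $R$ be an R-QBNE retraction onto $K$. A point $p$ belongs to $K$ if and only if $D_f(Rx,p)\le D_f(x,p)$ for all $x\in X$; for the "if" part, take $x=p$ and use (A). By (1), this says that

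$$K=\big\{p\in X:\ \langle\nabla f(p),x-Rx\rangle\le f(x)-f(Rx)\quad\forall x\in X\big\}. \tag{7}$$

Since $\nabla f$ is onto, $\nabla f(K)$ is the solution set of a system of continuous linear inequalities in $X^*$. Hence it is closed and convex.

(iii) $\Rightarrow$ (i). For $x\in X$, let $Rx:=z$ be the minimizer in Proposition 3.2 with $C=X$. For $v\in X$ and $t>0$, formula (6) and the sublinearity of $\sigma$ give

$$0\le\Phi(z-tv)-\Phi(z)\le f(z-tv)-f(z)+t\,\sigma(v).$$

Dividing by $t$ and letting $t\to0^+$, we get $\langle\nabla f(z),v\rangle\le\sigma(v)$ for every $v\in X$. Since $X$ is reflexive, the separation theorem places $\nabla f(z)$ in the closed and convex set $\nabla f(K)$. Thus $z\in K$. So $R$ maps $X$ into $K$ and satisfies (4). Proposition 3.1 gives (i), together with the uniqueness and the identification of the retraction.

Finally, for each $v\in X$, the function

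$$p\longmapsto\langle\nabla f(p),v\rangle=\sup_{t>0}\frac{f(p)-f(p-tv)}{t}$$

is a supremum of continuous functions and so is lower semicontinuous. Hence (7) shows that $K$ is closed. $\square$

**Remark 4.2** (The conjugation formula)**.** The equality $f(x)+f^*(\nabla f(x))=\langle\nabla f(x),x\rangle$ gives $D_f(x,p)=D_{f^*}(\nabla f(p),\nabla f(x))$. Hence, under the conditions of Theorem 4.1, $\nabla f(\overrightarrow{\operatorname{proj}}^f_K(x))$ is the unique minimizer of $D_{f^*}(\cdot,\nabla f(x))$ over $\nabla f(K)$. This is the formula

$$\overrightarrow{\operatorname{proj}}^f_K=\nabla f^*\circ\overleftarrow{\operatorname{proj}}^{f^*}_{\nabla f(K)}\circ\nabla f$$

displayed in [11, Corollary 4.6], where $\overleftarrow{\operatorname{proj}}$ denotes the left Bregman projection. $\diamondsuit$

**Remark 4.3** (The role of cofiniteness)**.** In the proof of Theorem 4.1, cofiniteness is used only for (ii) $\Rightarrow$ (iii), and there it is necessary. Indeed, $K=X$ always satisfies (ii), while the nonempty open set $\nabla f(X)=\operatorname{int}\operatorname{dom} f^*$ is closed only if it is all of $X^*$. $\diamondsuit$

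## 5 An example

In the setting of Theorem 3.3, the first step of the earlier proofs can fail, even when $f$ satisfies all the hypotheses of [11].

**Example 5.1** ($\nabla f(\operatorname{Fix}(T))$ need not be convex)**.** On $\mathbb R^2$, let $f(x_1,x_2)=x_1^2/2+x_2^4/4$. Let $C=\{(s,s):s\in\mathbb R\}$, and define $T(s,s)=(c(s),c(s))$, where $c(s)$ is the point of $[0,1]$ nearest to $s$. For a fixed point $p=(a,a)$, with $a\in[0,1]$, the convex function $s\mapsto D_f((s,s),p)$ is minimal at $a$, and $c(s)$ lies between $a$ and $s$. Hence $T$ is R-QBNE and Theorem 3.3 applies. However,

$$\nabla f(\operatorname{Fix}(T))=\{(s,s^3):0\le s\le1\}$$

is not convex.
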